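# Sharp Worst-Case Constants for the Generalized Poor-Verdú Bound and an Optimal Error Bound from the Tilted Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Poor-Verdú bound is a lower bound on the minimum error probability of multihypothesis testing. It depends only on the distribution of the tilted posterior probability of the true hypothesis, with tilting parameter $\theta\ge1$. The largest factor by which this bound, optimized over its threshold, can underestimate the error probability is determined over all tests with finitely or countably many hypotheses. The factor is $2$ for every fixed $\theta$, and $\pi^2/6$ when $\theta$ is also optimized.

The best factor attainable by any bound computed from the same distribution is next shown to be

$$\kappa(\theta)=1+\sup_{k\in\mathbb N}\frac{k^{1/\theta}-1}{2k},$$

and an explicit bound attaining it is given. In particular, the distribution of the information density of a channel code of given size determines its maximum likelihood error probability to within the factor $\kappa(1)=3/2$, and over general channels no smaller factor is possible. The exact factor is also found for the meta-converse with a tilted output distribution.

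**Index Terms.** Hypothesis testing, probability of error, Poor-Verdú bound, tilted posterior distribution, information spectrum, meta-converse, channel coding.

## I. Introduction

In [4], Chen and Alajaji use a tilted posterior distribution to bound the minimum error probability $P_e$ of a multihypothesis test. Let the hypothesis $X$ take values in a finite or countably infinite alphabet $\mathcal X$, let $Y$ be an arbitrary observation, and define

$$P^{(\theta)}_{X|Y}(x|y)\triangleq\frac{P^\theta_{X|Y}(x|y)}{\sum_{x'}P^\theta_{X|Y}(x'|y)},\qquad T_\theta\triangleq P^{(\theta)}_{X|Y}(X|Y).$$

For every $\theta\ge1$, their bound [4, Theorem 1] reads

$$P_e\ge B_\theta\triangleq\sup_{0\le\alpha\le1}(1-\alpha)\Pr[T_\theta\le\alpha].\tag{1}$$

The case $\theta=1$ is the bound of Poor and Verdú [10], which sharpens that of Verdú and Han [14]. We call the distribution of $T_\theta$ the *tilted spectrum* of the test.

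When the maximum-a-posteriori (MAP) estimate is almost surely unique, $B_\theta$ tends to $P_e$ as $\theta\to\infty$ [4, Theorem 2]. However, $B_\theta$ need not increase with $\theta$ [4, Fig. 2], and ties force a compromise in the choice of $\alpha$ [4, Observation 1]. Chang *et al.* identified the limit of the bound for large $\theta$ and small $\alpha$ [2]. They also showed that for codes over the binary symmetric channel this limit loses at most a factor linear in the blocklength [3]. For codes over the erasure channel the same limit is zero.

Other bounds come with guarantees of different kinds. The inequality $P_e\le1-E[T_1]\le2P_e$ goes back to Cover and Hart [5]; see [8] for its role in channel coding. The bounds in [11], and those based on the Arimoto-Rényi conditional entropy [1], [12], become exact in the limit of a parameter. The meta-converse [9] is exact when its auxiliary output distribution is proportional to $\max_xP_{X,Y}(x,y)$ [13], but normalizing that distribution amounts to computing $P_e$.

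In this work, we ask how much (1) can lose, and how much of that loss is unavoidable for a bound that sees only the tilted spectrum. To our knowledge, neither question has been studied. Define the *worst-case ratio* of a lower bound $\mathcal L$ as the supremum of $P_e/\mathcal L$ over all tests with $P_e>0$, and let

$$\kappa(\theta)\triangleq1+\sup_{k\in\mathbb N}\frac{k^{1/\theta}-1}{2k},\qquad \kappa'(\theta)\triangleq1+\sup_{m\in\mathbb N}\frac{(m/2)^{1/\theta}-1}{m}.\tag{2}$$

For $\theta\ge1$ we obtain the following exact values.

| Lower bound | Worst-case ratio | Theorem |
|---|---|---|
| $B_\theta$, for any fixed $\theta$ | $2$ | 1 |
| $\sup_{\theta\ge1}B_\theta$ | $\pi^2/6$ | 2 |
| The new bound (12) | $\kappa(\theta)$ | 4, 5 |
| The best bound computable from the tilted spectrum | $\kappa(\theta)$ | 4, 5 |
| The meta-converse with a tilted output distribution | $\kappa'(\theta)$ | 6 |

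Thus no fixed amount of tilting improves the worst case of the Poor-Verdú bound, although finitely many tilting parameters used together come arbitrarily close to $\pi^2/6$ (Theorem 3). The tilted spectrum itself holds more information than (1) extracts, since

$$\kappa(1)=\frac32,\qquad\kappa(2)=\frac98,\qquad\kappa(\theta)=1+\frac{\log3}{6\theta}+O(\theta^{-2}).$$

The new bound needs no optimization and no assumption on ties, and it comes with a matching upper bound on $P_e$. Its optimality concerns the worst case: on a particular test it can be weaker than (1). The meta-converse turns out to be optimal or very nearly so, as $\kappa$ is obtained from $\kappa'$ by restricting $m$ to even integers. For $0<\theta<1$, no bound computed from the tilted spectrum has a finite worst-case ratio.

Section II treats the bound (1). Section III establishes the new bound, proves its optimality, and analyzes the meta-converse. Examples are given in Section IV, channel codes are considered in Section V, and Section VI concludes. Two elementary inequalities are proved in the appendices. All logarithms are natural.

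## II. Worst-case tightness of the generalized Poor-Verdú bound

By a *test* we mean a pair $(X,Y)$ as above. Write $s\triangleq1/\theta$ and $F_\theta(\alpha)\triangleq\Pr[T_\theta\le\alpha]$. For each observation $y$, list the positive posterior probabilities as $p_1\ge p_2\ge\cdots$, padded with zeros if they are finitely many. Let $t_1\ge t_2\ge\cdots$ be the corresponding tilted probabilities. The dependence on $y$ is suppressed. Then

$$p_j=\frac{t_j^s}{Z},\qquad Z\triangleq\sum_jt_j^s=\Big(\sum_jp_j^\theta\Big)^{-s}.$$

Consequently, for every bounded measurable function $g$,

$$E[g(T_\theta)]=E\Big[\sum_jp_j\,g(t_j)\Big]=E\Big[\frac1Z\sum_jt_j^s\,g(t_j)\Big],\tag{3}$$

and

$$P_e=E[1-p_1]=E\Big[\frac1Z\sum_{j\ge2}t_j^s\Big].\tag{4}$$

For $\theta\ge1$ we have $t_1\ge p_1$, because $\sum_jp_j^\theta\le p_1^{\theta-1}$.

We specify extremal tests through the distribution of the ordered posterior. Every distribution of ordered probability vectors $p$ of length $M$ arises from a test with $M$ *equiprobable* hypotheses. Indeed, take $Y=(p,J)$ with $J$ uniform on $\mathbb Z_M$ and independent of $p$, and let $X=J+j \pmod M$ with conditional probability $p_j$. An observation with $p_1=1$ is called *noiseless*. It contributes neither to $P_e$ nor to $F_\theta(\alpha)$ for $\alpha<1$.

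**Theorem 1.** For every test and every $\theta\ge1$,

$$B_\theta\le P_e\le F_\theta(1/2)\le2B_\theta.\tag{5}$$

For each fixed $\theta\ge1$, the worst-case ratio of $B_\theta$ equals $2$, even among tests with two equiprobable hypotheses and an almost surely unique MAP estimate.

*Proof:* The first inequality is (1), and the last follows by taking $\alpha=1/2$. The middle one follows from (3) and (4), since $t_j\le1/2$ for all $j\ge2$.

To prove sharpness, fix $0<\eta<1/2$ and put $L=\log(1/\eta)$. Consider the measures

$$w_0(da)=\frac{da}{La}\ \text{ on }[\eta^2,\eta],\qquad w_1(da)=\frac{da}{(1-a)^2}\ \text{ on }[\eta,1/2],$$

and let $w=w_0+w_1$. The measure $w_0$ has mass one and satisfies

$$\int_{a\ge b}\frac{w_0(da)}{a}\le\frac1{Lb}\qquad\text{for all }b>0.\tag{6}$$

The tilted posterior $(1-a,a)$ corresponds to the posterior $(1-q(a),q(a))$, where $q(a)=a^s/(a^s+(1-a)^s)$. Let it occur with probability $c\,w(da)/q(a)$. Here $c>0$ is small enough for the total probability to be at most one, and the remaining observations are noiseless. Ties have probability zero, and

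$$P_e=c\Big(3-\frac1{1-\eta}\Big)<2c.$$

For $\alpha<1/2$, only the smaller entry of the posterior contributes to $F_\theta(\alpha)$. Hence

$$F_\theta(\alpha)=c\,w([0,\alpha])\le c\Big(1+\int_0^\alpha\frac{da}{(1-a)^2}\Big)=\frac c{1-\alpha}.$$

For $\alpha=1-b$ with $0<b\le1/2$, we use $(1-q(a))/q(a)=((1-a)/a)^s\le(1-a)/a$ and (6) to get

$$F_\theta(1-b)=P_e+c\int_{a\ge b}\frac{1-q(a)}{q(a)}\,w(da)\le c\Big(2+\log\frac{1-b}b+\frac1{Lb}\Big)\le\frac cb\Big(1+\frac1L\Big).$$

The last step uses $\log x\le x-1$. Thus $B_\theta\le c(1+1/L)$, and $P_e/B_\theta\to2$ as $\eta\downarrow0$. ∎

In particular, the convergence in [4, Theorem 2] is not uniform over tests. We next allow $\theta$ to depend on the test, and set $B_*\triangleq\sup_{\theta\ge1}B_\theta$.

**Theorem 2.**

(a) Every test satisfies

$$P_e\le\Gamma(B_*)\le\frac{\pi^2}6B_*,\qquad\Gamma(b)\triangleq\sum_{\ell=1}^\infty\min\Big\{\frac1{\ell(\ell+1)},\frac b{\ell^2}\Big\}.\tag{7}$$

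For each $0<b<1$, the supremum of $P_e$ over tests with $B_*=b$ equals $\Gamma(b)$. Since $\Gamma(b)=\pi^2b/6$ for $b\le1/2$, the worst-case ratio of $B_*$ is $\pi^2/6$.

(b) Among tests with $M\ge2$ hypotheses, the worst-case ratio of $B_*$ is

$$\sum_{\ell=1}^{M-1}\frac1{\ell^2}+\frac1M.\tag{8}$$

The suprema in (a) and (b) are unchanged if the hypotheses are required to be equiprobable.

*Proof:* Let $\Lambda$ be the number of hypotheses with posterior probability $p_1$. By dominated convergence, $\sum_j(p_j/p_1)^\theta\to\Lambda$ as $\theta\to\infty$. Hence $T_\theta$ converges almost surely to a variable $T_\infty$, which equals $1/\Lambda$ if $X$ maximizes the posterior and $0$ otherwise. Moreover,

$$E[T_\infty]=E[\Lambda p_1/\Lambda]=1-P_e.$$

For $\alpha<\alpha'<1$, Fatou's lemma gives

$$\Pr[T_\infty\le\alpha]\le\liminf_{\theta\to\infty}F_\theta(\alpha')\le\frac{B_*}{1-\alpha'}.$$

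Letting $\alpha'\downarrow\alpha$, we obtain

$$\Pr[T_\infty\le\alpha]\le\min\Big\{1,\frac{B_*}{1-\alpha}\Big\},\qquad0\le\alpha<1.\tag{9}$$

Since $T_\infty$ takes values in $\{0,1,\frac12,\frac13,\dots\}$,

$$P_e=\int_0^1\Pr[T_\infty\le\alpha]\,d\alpha=\sum_{\ell=1}^\infty\frac1{\ell(\ell+1)}\Pr\Big[T_\infty\le\frac1{\ell+1}\Big].\tag{10}$$

Substituting (9) in (10) proves (7). With $M$ hypotheses, the probabilities in (10) with $\ell\ge M$ all equal $\Pr[T_\infty=0]\le B_*$, and their coefficients sum to $1/M$. This proves the upper bound in (b).

For sharpness in (a), take $M$ with $1-1/M\ge b$. Let the posterior be uniform on $\Lambda\le M$ points, where

$$\Pr[\Lambda>\ell]=\min\{1,b(\ell+1)/\ell\},\qquad1\le\ell<M.$$

Then $T_\theta=1/\Lambda$ for every $\theta$, so that

$$B_*=\max_{1\le\ell<M}\frac\ell{\ell+1}\Pr[\Lambda>\ell]=b.$$

By (10), $P_e$ is the sum of the first $M-1$ terms of $\Gamma(b)$. Now let $M\to\infty$.

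For sharpness in (b), take $w_0$ and $L$ from the previous proof and a small $c>0$. Use three kinds of observations:

- posteriors uniform on $\Lambda\in\{2,\dots,M\}$ points, with $\Pr[\Lambda>\ell]=c/\ell$ for $1\le\ell<M$;
- posteriors $(1-a,a)$, occurring with probability $c\,w_0(da)/a$;
- noiseless observations, with the remaining probability.

Then

$$P_e=c+c\sum_{\ell=1}^{M-1}\frac1{\ell^2(\ell+1)},$$

which is $c$ times (8).

Fix $\theta\ge1$ and $0<\alpha<1$, and choose $\ell$ with $1/(\ell+1)\le\alpha<1/\ell$. The first kind contributes at most $c/\ell\le c\alpha/(1-\alpha)$ to $F_\theta(\alpha)$. The smaller entries of the second kind contribute at most $c$. A larger entry contributes only if $p_1\le t_1\le\alpha$, which forces $a\ge1-\alpha$. By (6), these entries contribute at most $c/(L(1-\alpha))$. Therefore

$$(1-\alpha)F_\theta(\alpha)\le c\alpha+c(1-\alpha)+\frac cL=c\Big(1+\frac1L\Big).$$

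Letting $\eta\downarrow0$ completes the proof. ∎

The ratio (8) equals $3/2$ for two hypotheses and $19/12$ for three. The gain over Theorem 1 does not require a search over an unbounded range of $\theta$.

**Theorem 3.** For every $\varepsilon>0$ there is a finite set $\Theta\subset[1,\infty)$ such that every test satisfies

$$P_e\le\Big(\frac{\pi^2}6+\varepsilon\Big)\max_{\theta\in\Theta}B_\theta.$$

*Proof:* Fix integers $N\ge K\ge2$, and $0<\eta<\log2$ with $e^{-1/\eta}\le1/K$. Let $\Theta=\{\eta^{-3r}:0\le r<N\}$, and define

$$\phi(t)=\sum_{i=1}^{K-1}\frac{\mathbf 1(t\le e^\eta/(i+1))}{i(i+1)}+\frac{\mathbf 1(t\le e^\eta/K)}K.$$

Fix an observation and put $g_j=\log(p_1/p_j)\in[0,\infty]$. Call $\theta\in\Theta$ *regular* if $\theta g_j\notin[\eta,1/\eta]$ for all $2\le j\le K$. Each $j$ excludes at most one element of $\Theta$, so at least $N-K$ elements are regular.

For a regular $\theta$, let $\ell$ be the number of indices $j\le K$ with $\theta g_j<\eta$. Then $t_j\le t_1\le e^\eta/\ell$ for all $j$, which gives $\phi(t_j)\ge1-1/\ell$. For $j>\ell$ we also have $t_j\le e^\eta/K$. This is immediate if $\ell=K$, and otherwise follows from $t_j\le e^{-\theta g_{\ell+1}}\le e^{-1/\eta}$. Thus $\phi(t_j)=1$ for $j>\ell$, and

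$$\sum_jp_j\phi(t_j)\ge1-\frac1\ell\sum_{j\le\ell}p_j\ge1-p_1.$$

Averaging over $\Theta$ and over the observation yields

$$\Big(1-\frac KN\Big)P_e\le\frac1N\sum_{\theta\in\Theta}E[\phi(T_\theta)]\le\Big(\sum_{i=1}^{K-1}\frac1{i(i+1-e^\eta)}+\frac1{K-e^\eta}\Big)\max_{\theta\in\Theta}B_\theta.$$

It suffices to take $K$ large, then $\eta$ small, and then $N$ large. ∎

## III. An optimal error bound based on the tilted spectrum

### A. The bound and its optimality

Define

$$\psi_\theta(t)\triangleq(1-t)\min\Big\{1,\frac{1-t}t\Big\}^{1/\theta},\qquad H_\theta\triangleq E[\psi_\theta(T_\theta)],\tag{11}$$

with $\psi_\theta(0)=1$.

**Theorem 4.** For every test and every $\theta\ge1$,

$$\frac{H_\theta}{\kappa(\theta)}\le P_e\le H_\theta.\tag{12}$$

Equality holds on the right if and only if, almost surely, the posterior is uniform on its support or has at most two nonzero entries.

*Proof:* Fix an observation, and put $u=1-t_1$ and $\mu=\min\{t_1,u\}$. If $u=0$, the observation contributes to neither $H_\theta$ nor $P_e$, so assume $u>0$. Note that

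$$t^s\psi_\theta(t)=(1-t)\min\{t,1-t\}^s,$$

and that $t_j\le\mu\le1/2$ for $j\ge2$. It follows that

$$\Delta\triangleq\sum_jt_j^s\psi_\theta(t_j)-\sum_{j\ge2}t_j^s=u\mu^s-\sum_{j\ge2}t_j^{1+s}=\sum_{j\ge2}t_j(\mu^s-t_j^s)\ge0.\tag{13}$$

By (3) and (4), $H_\theta-P_e=E[\Delta/Z]$, which proves the right inequality. Moreover, $\Delta=0$ exactly when every nonzero $t_j$ with $j\ge2$ equals $\mu$. This is the stated equality condition.

For the left inequality, let $D=\sup_{k\in\mathbb N}(k^s-1)/k$, so that $\kappa(\theta)=1+D/2$. By (4), it suffices to show that

$$\Delta\le\frac D2\sum_{j\ge2}t_j^s.\tag{14}$$

Put

$$z_j=\frac{t_{j+1}}u,\qquad\rho=\frac\mu u\in(0,1],\qquad d=\frac D2(1+\rho).$$

Then $z$ is a probability vector, and $ud=D(u+\mu)/2\le D/2$.

Lemma 2 of Appendix B, applied with $x=\rho k$, gives $(\rho k)^s-1\le dk$ for every $k\in\mathbb N$. Equivalently,

$$\rho^s\le k^{-s}+d\,k^{1-s}\qquad\text{for all }k\in\mathbb N.$$

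Lemma 1 of Appendix A now yields

$$\rho^s\le\sum_jz_j^{1+s}+d\sum_jz_j^s.$$

Therefore

$$\Delta=u^{1+s}\Big(\rho^s-\sum_jz_j^{1+s}\Big)\le ud\sum_j(uz_j)^s\le\frac D2\sum_{j\ge2}t_j^s,$$

which is (14). ∎

We next show that the factor $\kappa(\theta)$ cannot be improved by any other use of the tilted spectrum. Here we allow all $\theta>0$; for finite $\mathcal X$, the identities (3) and (4) remain valid in this range.

**Theorem 5.** Let $\theta>0$, and let $k\ge2$ be an integer. For every sufficiently small $\varepsilon>0$, there are two tests with $2k$ equiprobable hypotheses that have the same tilted spectrum and have error probabilities

$$\varepsilon\qquad\text{and}\qquad\Big(1+\frac{k^{1/\theta}-1}{2k}\Big)\varepsilon.$$

Hence every lower bound on $P_e$ that depends only on $P_X$ and the distribution of $T_\theta$ has worst-case ratio at least $\kappa(\theta)$. For $\theta\ge1$ this ratio is attained by (12), and for $\theta<1$ it is infinite.

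*Proof:* Say that a probability vector $t$ has *weight* $c$ if the ordered tilted posterior equals $t$ with probability $c\sum_jt_j^s$. By (3) and (4), each entry $t_j$ then adds mass $ct_j^s$ to the distribution of $T_\theta$ at the point $t_j$. The vector adds $c\sum_{j\ge2}t_j^s$ to $P_e$. Let $U_m$ denote the uniform vector on $m$ points.

In test A, the vector $(\frac12,\frac1{2k},\dots,\frac1{2k})$, with $k$ small entries, has weight $2c$. In test B, the vectors $U_2$ and $U_{2k}$ each have weight $c$. The constant $c>0$ is small, and all other observations are noiseless. In both tests,

$$\Pr[T_\theta=1/2]=2c\,2^{-s},\qquad\Pr[T_\theta=1/(2k)]=2kc\,(2k)^{-s},$$

and $T_\theta=1$ otherwise. The error probabilities are

$$P_e^{\rm A}=2kc\,(2k)^{-s},\qquad P_e^{\rm B}=c\,2^{-s}+(2k-1)c\,(2k)^{-s},$$

and their ratio is $1+(k^s-1)/(2k)$.

A lower bound of the stated kind takes the same value on both tests, and this value is at most $P_e^{\rm A}$. Its ratio on test B is therefore at least $P_e^{\rm B}/P_e^{\rm A}$. Taking the supremum over $k$ gives $\kappa(\theta)$, which is infinite when $s>1$. ∎

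**Observation 1.** For $\theta>1$, the function $x\mapsto(x^s-1)/x$ increases up to $x=(1-s)^{-1/s}$ and decreases afterwards. The suprema in (2) are thus attained, and

$$\kappa(\theta)\le\kappa'(\theta)\le1+\frac{(\theta-1)^{\theta-1}}{2\theta^\theta}.$$

The optimal $k$ is $4$ for $\theta=2$. It is $3$ for all large $\theta$, since $(1-s)^{-1/s}\to e$ and $(\log3)/3>(\log2)/2$. This gives the values of $\kappa$ quoted in Section I.

**Observation 2.** The Arimoto-Rényi conditional entropy of order $\theta>1$ is a function of

$$E\Big[\Big(\sum_jp_j^\theta\Big)^{s}\Big]=E[T_\theta^{1-s}].$$

Theorem 5 therefore also limits every bound based on that entropy and the number of hypotheses, such as the generalized Fano inequality in [12].

### B. The meta-converse with a tilted output distribution

In Lagrangian form, the meta-converse [9], [13] states that for every distribution $Q_Y$ and every $\gamma\ge0$,

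$$P_e\ge\sum_x\int\min\{dP_{X,Y}(x,y),\gamma\,dQ_Y(y)\}-\gamma.$$

Define the finite measure $\nu$ by $d\nu=dP_Y/Z$, and choose $\gamma Q_Y=\alpha^s\nu$. Then $Q_Y$ is the output distribution associated with the Arimoto-Rényi entropy of order $\theta$, and it equals $P_Y$ when $\theta=1$. The bound becomes

$$G_\theta(\alpha)\triangleq\int\Big(\sum_j\min\{t_j,\alpha\}^s-\alpha^s\Big)d\nu=E\Big[\min\{1,(\alpha/T_\theta)^s\}-\alpha^sT_\theta^{1-s}\Big].\tag{15}$$

It is thus another function of the tilted spectrum. Let $G_\theta\triangleq\sup_{0<\alpha\le1}G_\theta(\alpha)$.

**Theorem 6.** For every test and every $\theta\ge1$,

$$B_\theta\le G_\theta\le P_e\le\kappa'(\theta)\,G_\theta.$$

The worst-case ratio of $G_\theta$ equals $\kappa'(\theta)$, even among tests with equiprobable hypotheses.

*Proof:* The quantity inside the expectation in (15) is at least $1-\alpha$ when $T_\theta\le\alpha$, and is nonnegative otherwise. Hence $B_\theta\le G_\theta$. By (4),

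$$P_e-G_\theta(\alpha)=\int\Big((\alpha^s-t_1^s)_++\sum_{j\ge2}(t_j^s-\alpha^s)_+\Big)d\nu\ge0,\tag{16}$$

where $(x)_+=\max\{x,0\}$.

Put $\delta=\kappa'(\theta)-1$. We claim that every ordered probability vector $t$ satisfies

$$2^{-s}-t_1^s\le\delta\sum_jt_j^s.\tag{17}$$

Indeed, $t=\sum_m m(t_m-t_{m+1})U_m$ is a convex combination of uniform vectors, a decomposition familiar from the study of entropy versus error probability [6]. The function $t_1^s+\delta\sum_jt_j^s$ is concave. At $U_m$ it equals $m^{-s}+\delta m^{1-s}$, which is at least $2^{-s}$ by (2). This proves (17).

Assume $P_e>0$, and for $a>0$ let

$$N(a)=\int\#\{j:t_j>a\}\,d\nu.$$

This function is finite, non-increasing and right-continuous. It satisfies $N(0+)>\nu(\mathcal Y)\ge N(1/2)$, where $\mathcal Y$ is the observation alphabet. Hence there is $\alpha\in(0,1/2]$ with $N(\alpha)\le\nu(\mathcal Y)\le N(\alpha-)$. We can then choose $\xi\in[0,1]$ so that the numbers $\chi_j=\mathbf 1(t_j>\alpha)+\xi\,\mathbf 1(t_j=\alpha)$ satisfy

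$$\int\sum_j\chi_j\,d\nu=\nu(\mathcal Y).\tag{18}$$

Since $\min\{t_j,\alpha\}^s=(1-\chi_j)t_j^s+\chi_j\alpha^s$, equations (15) and (18) give

$$G_\theta(\alpha)=\int\sum_j(1-\chi_j)t_j^s\,d\nu.$$

Therefore

$$\begin{aligned}
P_e-G_\theta(\alpha)&=\int\Big(\sum_{j\ge2}\chi_jt_j^s-(1-\chi_1)t_1^s\Big)d\nu\\
&\le\int(1-\chi_1)(2^{-s}-t_1^s)\,d\nu\\
&\le\delta\int(1-\chi_1)\sum_jt_j^s\,d\nu\\
&\le\delta\,G_\theta(\alpha).
\end{aligned}$$

The first inequality uses $t_j\le1/2$ for $j\ge2$ together with (18). The second uses (17), and the third uses $\chi_j\le\chi_1$.

For sharpness, fix $m\ge3$. Give each of $U_2$ and $U_m$ weight $c$, as in the proof of Theorem 5, and let the other observations be noiseless. Then $P_e=c\,(2^{-s}+(m-1)m^{-s})$, whereas for every $\alpha\in(0,1]$,

$$G_\theta(\alpha)=c\big(2\min\{1/2,\alpha\}^s+m\min\{1/m,\alpha\}^s-2\alpha^s\big)\le c\,m^{1-s}.$$

The ratio is thus at least $1+((m/2)^s-1)/m$. ∎

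**Observation 3.** We have $\kappa'(1)=\kappa(1)=3/2$ and $\kappa'(2)=\kappa(2)=9/8$, so the meta-converse is worst-case optimal at these two parameters. It is slightly suboptimal at some others. For instance, $\kappa(3)\approx1.0737$ while $\kappa'(3)\approx1.0740$. The inequality $\kappa'(\theta)>\kappa(\theta)$ also holds for all large $\theta$, because $\frac15\log\frac52>\frac16\log3$.

For every $\theta\ge1$, the bound $\max\{G_\theta,H_\theta/\kappa(\theta)\}$ is at least $B_\theta$ on every test and has the optimal worst-case ratio.

## IV. Examples

### A. Two tests with the same tilted spectrum

Take $\theta=2$ and eight equiprobable hypotheses. In test A the ordered posterior is always $(\frac13,\frac16,\frac16,\frac16,\frac16)$, so that $P_e=2/3$. In test B the posterior is uniform on two points with probability $1/3$ and on eight points with probability $2/3$, so that $P_e=3/4$.

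In both tests, $T_2$ equals $1/2$ with probability $1/3$ and $1/8$ with probability $2/3$. Thus $H_2=3/4$, and (12) gives $2/3\le P_e\le3/4$. Each end of this interval is attained by one of the two tests.

### B. Ternary hypothesis testing

Consider the example of [10] and [4, Section III-A], for which $P_e=0.6$ and $B_1=27/47\approx0.574$. Its three ordered posteriors are proportional to $(40,33,27)$, $(40,27,27)$ and $(40,33,33)$.

For $\theta=1$ and $\alpha=0.35$, we have $t_2\le\alpha\le t_1$ at every observation. By (16), $G_1=P_e$, so the untilted spectrum already yields the exact error probability. On the other hand, $H_1\approx0.659$, and the lower bound in (12) is about $0.439$. This is a test on which the new bound is weaker than (1).

### C. Linear codes over erasure channels

Let a binary linear code be sent over an erasure channel whose erasure pattern is independent of the input but otherwise arbitrary. The posterior is uniform on $2^K$ codewords for a random integer $K$, so tilting has no effect, and $H_\theta=P_e$ by Theorem 4. Since $B_*=\max_{k\ge1}(1-2^{-k})\Pr[K\ge k]$,

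$$P_e=\sum_{k\ge1}2^{-k}\Pr[K\ge k]\le B_*\sum_{k\ge1}\frac1{2^k-1}\approx1.607\,B_*.$$

This constant is sharp when erasures may have memory. To see this, send $n$ uncoded bits and erase the first $K$ of them, where $\Pr[K\ge k]=c/(1-2^{-k})$ for $1\le k\le n$ and $0<c\le1/2$. Then $B_*=c$ and $P_e=c\sum_{k\le n}(2^k-1)^{-1}$.

## V. Error probability of channel codes

Let $W^n$ be an arbitrary channel, possibly with memory, and let $X^n$ be uniform on a code $\mathcal C_n$ with $M$ distinct codewords. The tilted information density of [4] is

$$j^{(\theta)}\triangleq\log\frac{W^n(Y^n|X^n)^\theta}{\frac1M\sum_{x^n\in\mathcal C_n}W^n(Y^n|x^n)^\theta},$$

with densities in place of probabilities for continuous outputs. For $\theta=1$ it is the ordinary information density. Let $P_e(\mathcal C_n)$ be the average error probability under maximum likelihood decoding.

**Corollary 1.** For every channel, every code and every $\theta\ge1$,

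$$\frac1{\kappa(\theta)}E\Big[\psi_\theta\Big(\frac{e^{j^{(\theta)}}}M\Big)\Big]\le P_e(\mathcal C_n)\le E\Big[\psi_\theta\Big(\frac{e^{j^{(\theta)}}}M\Big)\Big].$$

Suppose that two codes of equal size, used over possibly different channels, give $j^{(\theta)}$ the same distribution. Then their error probabilities differ by at most the factor $\kappa(\theta)$. Over general channels this factor cannot be reduced, even when the error probabilities are required to be arbitrarily small.

*Proof:* Here $T_\theta=e^{j^{(\theta)}}/M$, so the first two claims follow from Theorem 4. The tests of Theorem 5 have equiprobable hypotheses. They are therefore codes of blocklength one for finite channels, which proves the last claim. ∎

**Observation 4.** The elementary inequality (5) becomes

$$P_e(\mathcal C_n)\le\Pr\big[j^{(\theta)}\le\log(M/2)\big]\le2P_e(\mathcal C_n).$$

For each fixed $\theta\ge1$, the middle term thus has the same error exponent as the code sequence, whether or not ties occur. Its threshold depends on the actual code size. The reliability function bounds of [4] and [10] use the threshold $nR$ instead, and the present observation does not address their tightness.

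## VI. Conclusion

We determined the worst-case ratio of the generalized Poor-Verdú bound for multihypothesis testing. It is $2$ for each fixed $\theta\ge1$, and $\pi^2/6$ when $\theta$ is optimized. We then showed that the tilted spectrum determines the error probability to within exactly the factor $\kappa(\theta)$, and gave an explicit two-sided bound with this factor. The meta-converse with a tilted output distribution has the closely related ratio $\kappa'(\theta)$.

Two questions remain open. The first is the optimal ratio for a fixed small number of hypotheses. It equals $1$ for two hypotheses, and equals $\kappa(\theta)$ once there are at least $2k$ hypotheses for a maximizing $k$ in (2); we do not know the intermediate values. The second is the optimal ratio when the spectra at several tilting parameters are given together.

## Appendix A

The following lemma says that a certain combination of two power sums is minimized by uniform distributions. Results of this type for entropy and the index of coincidence appear in [7].

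**Lemma 1.** Let $0<s\le1$ and $d>0$. Every finite or countable probability vector $z$ satisfies

$$\sum_j\big(z_j^{1+s}+d\,z_j^s\big)\ge\inf_{k\in\mathbb N}\big(k^{-s}+d\,k^{1-s}\big).$$

*Proof:* For $s=1$ the right side equals $d$ and the claim is clear. Let $s<1$ and $h(x)=x^{1+s}+d\,x^s$.

Among probability vectors of a fixed finite length, $\sum_jh(z_j)$ attains a minimum. Suppose that a minimizer has two distinct positive entries $b<a$. Perturbing them to $a+\epsilon$ and $b-\epsilon$ shows that $h'(a)=h'(b)$ and $h''(a)+h''(b)\ge0$. Explicitly,

$$(1+s)(a^s-b^s)=d\,s\,(b^{s-1}-a^{s-1}),$$

$$(1+s)(a^{s-1}+b^{s-1})\ge d\,(1-s)(a^{s-2}+b^{s-2}).$$

Dividing the second relation by the first and rearranging gives

$$\frac{b^{2s-2}-a^{2s-2}}{1-s}\ge\frac{(a^s-b^s)(a^{s-2}+b^{s-2})}s.$$

Both sides are homogeneous of degree $2s-2$. Writing $a/b=e^{2\tau}$ with $\tau>0$, we obtain

$$\frac{\sinh((2-2s)\tau)}{2-2s}\ge\frac{\sinh(s\tau)}s\cosh((2-s)\tau).$$

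Now $x\le\sinh x\le x\cosh x$ for $x\ge0$. The left side is therefore at most $\tau\cosh((2-2s)\tau)$, and the right side is at least $\tau\cosh((2-s)\tau)$. This is impossible, since $0<2-2s<2-s$. Every minimizer is thus uniform on its support, which proves the lemma for finite vectors.

For a countable vector, put $\sigma_n=\sum_{j\le n}z_j$. For all $n$ with $\sigma_n>0$,

$$\sum_{j\le n}h(z_j/\sigma_n)\le\sigma_n^{-1-s}\sum_jh(z_j).$$

Apply the finite case to the left side and let $n\to\infty$. ∎

## Appendix B

**Lemma 2.** Let $0<s\le1$ and $D=\sup_{k\in\mathbb N}(k^s-1)/k$. For every $k\in\mathbb N$ and every real $0<x\le k$,

$$x^s-1\le\frac D2(k+x).$$

*Proof:* It suffices to consider $k=\lceil x\rceil$. If $k=1$, the left side is nonpositive. Let $k\ge2$. We bound the concave function $x^s$ by one of two tangent lines.

If $sk^{s-1}\ge D/2$, the tangent at $k$ gives

$$x^s-1\le k^s-1-sk^{s-1}(k-x)\le Dk-\frac D2(k-x)=\frac D2(k+x).$$

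Otherwise $s(k-1)^{s-1}\le2sk^{s-1}<D$, and the tangent at $k-1$ gives

$$x^s-1\le(k-1)^s-1+D(x-k+1)\le Dx\le\frac D2(k+x).$$

This proves the lemma. ∎
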